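# QUANTILE ELICITATION ON METRIC LABEL SPACES AND THE DIMENSION OF CONVEX SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many real numbers a convex surrogate must predict when the labels form a metric space and the loss is the distance. If the label space has Nagata dimension $N$, then $2N+1$ ordinary quantile regressions come within a constant factor of the Bayes error, however many labels there are. The number $2N+1$ is optimal among all convex surrogates, for every $N$. Every doubling class needs at least $N$ dimensions, so on doubling spaces quantiles can replace any convex surrogate with roughly twice its dimension. We then give two applications. A class of graphs admits $(1+\epsilon)$-approximate surrogates of bounded dimension, under all edge lengths, if and only if it excludes a minor. For arbitrary metrics on $n$ labels, the worst-case dimension for a factor $K$ is $n^{\Theta(1/K)}$, and quantiles attain it.

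## 1 Introduction

A consistent convex surrogate for classification with $n$ labels needs $n-1$ dimensions [16]. Building on Agarwal and Agarwal [1], Sarker [19] showed that the dependence on $n$ disappears if a small error is tolerated. One orders the labels arbitrarily and elicits $s-1$ quantiles, and the excess 0-1 error is at most $2/s$.

An arbitrary order works because the 0-1 loss treats all mistakes alike. Large label sets, such as taxonomies, locations and vertices of a network, usually come with a distance, and the loss is that distance. Exact consistency remains expensive, requiring $n-1$ dimensions even on an odd cycle (Example 3). We ask which geometries allow a dimension independent of $n$, what that dimension is, and whether some other convex surrogate can do much better than quantiles.

Our main result answers these questions in terms of the Nagata dimension $N$, a scale-uniform version of topological dimension. We show that $2N+1$ quantiles give a constant factor approximation to the Bayes error. For every $N$, there are label spaces on which no convex surrogate of dimension $2N$ does so. For every doubling class of spaces, the least possible dimension lies between $N$ and $2N+1$, and both ends occur. This parallels the Menger–Nöbeling theorem, which embeds every $N$-dimensional compact metric space in $\mathbb R^{2N+1}$.

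Our first application is to shortest-path losses on graphs. If the graphs exclude a fixed minor, as planar graphs do, then five quantiles give a constant factor and boundedly many give a factor $1+\epsilon$. For any other class, no convex surrogate of bounded dimension gives a constant factor under all edge lengths. Our second application determines the worst-case tradeoff between dimension and approximation factor, up to the constant in the exponent.

All surrogates we construct are sums of pinball losses, and all come with distribution-free linear regret bounds.

## 2 Background and Review of Literature

### 2.1 Surrogates for Metric Losses

Let $(\mathcal Y,\rho)$ be a finite metric space with closed balls $B(a,r)$. For a distribution $\mathbf p$ on $\mathcal Y$, write
$$R_{\mathbf p}(a)=\mathbf E_{Y\sim\mathbf p}[\rho(Y,a)],\qquad R^*_{\mathbf p}=\min_{a\in\mathcal Y}R_{\mathbf p}(a).$$

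A *convex surrogate of dimension $d$* is a loss $\psi:\mathcal Y\times\mathcal C\to\mathbb R_+$, convex on a convex set $\mathcal C\subseteq\mathbb R^d$, together with a map $\mathrm{pred}:\mathcal C\to\mathcal Y$. We write
$$L_{\mathbf p}(u)=\mathbf E_{Y\sim\mathbf p}[\psi(Y,u)],\qquad L^*_{\mathbf p}=\inf_u L_{\mathbf p}(u),\qquad \mathrm{reg}_{\mathbf p}(u)=L_{\mathbf p}(u)-L^*_{\mathbf p}.$$
For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, the generalization error and Bayes error of a loss $\ell$ are $\mathrm{er}^\ell_{\mathcal D}[\cdot]$ and $\mathrm{er}^{\ell,*}_{\mathcal D}$. The surrogate regret of $f:\mathcal X\to\mathcal C$ is
$$\mathcal E(f)=\mathrm{er}^\psi_{\mathcal D}[f]-\mathrm{er}^{\psi,*}_{\mathcal D}=\mathbf E_X[\mathrm{reg}_{\mathbf p_X}(f(X))],$$
where $\mathbf p_x$ is the conditional distribution of the label.

**Definition 1** ($K$-Consistency). For $K\ge1$, a surrogate is $K$-consistent if, for all $\mathcal D$ and all sequences $f_m$,
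$$\mathcal E(f_m)\to0\quad\Longrightarrow\quad\limsup_m\ \mathrm{er}^\rho_{\mathcal D}[\mathrm{pred}\circ f_m]\le K\,\mathrm{er}^{\rho,*}_{\mathcal D}.$$

The case $K=1$ is ordinary consistency. The definition is a scale-free form of the unavoidable error of [19]: if $\rho\le1$, the limiting excess error is at most $K-1$.

### 2.2 Quantiles of an Ordered Label Set

A linear order $\preceq$ gives each label a position $\mathrm{pos}(y)\in\{1,\dots,n\}$. Its $\alpha$-pinball loss is
$$\alpha(\mathrm{pos}(y)-u)_++(1-\alpha)(u-\mathrm{pos}(y))_+.$$

**Definition 2** (Quantile Surrogate). A quantile surrogate of dimension $d$ is a sum of $d$ pinball losses, each with its own coordinate, order and level.

We always read a coordinate as the label whose position is nearest to it. We call a label $q$ an *$(\alpha,\eta)$-quantile* if
$$\mathbf P(Y\prec q)\le\alpha+\eta\quad\text{and}\quad\mathbf P(Y\preceq q)\ge\alpha-\eta.$$

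**Lemma 1** (Coarse Probability Estimation).

(a) If $\mathrm{reg}_{\mathbf p}(u)\le e$ for a quantile surrogate, then each coordinate of level $\alpha$ gives an $(\alpha,2e)$-quantile of its order.

(b) Let $q_j$ be a $(j/s,\eta)$-quantile of one order, for $j=1,\dots,s-1$. Then every interval $J$ of that order satisfies
$$\Big|\mathbf p(J)-\tfrac1s\#\{j:q_j\in J\}\Big|\le\tfrac1s+2\eta.$$

*Proof.* (a) Regrets add over coordinates, so we consider one coordinate $u$, rounded to position $j$. Suppose $\mathbf P(\mathrm{pos}(Y)\le j)=\alpha-\gamma$ with $\gamma>0$. Then $j<n$, so $u\le j+\frac12$. The expected loss has slope at most $-\gamma$ to the left of $j+1$. Hence $e\ge\gamma/2$. The other inequality is symmetric.

(b) An initial segment containing exactly $k$ of the $q_j$ has mass between $k/s-\eta$ and $(k+1)/s+\eta$. An interval is the difference of two initial segments. □

### 2.3 Nagata Dimension

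An *$s$-chain* is a sequence of points with consecutive distances at most $s$. A coloring is *$(s,D)$-bounded* if the endpoints of every monochromatic $s$-chain are within distance $D$.

**Definition 3** (Nagata Dimension). A metric space is *$(N,c)$-colorable* if, for every $s>0$, it has an $(s,cs)$-bounded coloring with $N+1$ colors. The Nagata dimension of a class of spaces is the least $N$ for which all its members are $(N,c)$-colorable with a common $c$.

This is also called Assouad–Nagata dimension; see [9].

**Example 1.** Ultrametrics, including the 0-1 loss, are $(0,1)$-colorable.

**Example 2.** An $N$-dimensional normed space has Nagata dimension $N$. So does the class of grids $\{1,\dots,m\}^N$, $m\geq 1$.

A space is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half the radius. A class is doubling if one $\lambda$ serves all its members. In such a space, the size of a $\sigma$-separated set of diameter at most $D$ is bounded in terms of $\lambda$ and $D/\sigma$.

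We will use the standard argument for unions.

**Lemma 2** (Gluing). Let disjoint sets $A$ and $B$ be colored from the same palette. Suppose the coloring of $A$ is $(s,D)$-bounded and that of $B$ is $(D+2s,D')$-bounded. Then the coloring of $A\cup B$ is $(s,D'+2D+2s)$-bounded.

*Proof.* Take a monochromatic $s$-chain. Each run inside $A$ has diameter at most $D$. The points in $B$, if any, therefore form a $(D+2s)$-chain. The endpoints of the original chain are within $D+s$ of the first and last of these points. □

In particular, a finite union of $(N,c)$-colorable sets is $(N,c')$-colorable for some $c'$.

### 2.4 Earlier Work

Ramaswamy and Agarwal [16] introduced the convex calibration dimension, and Finocchiaro et al. [8] unified its lower bounds. Ramaswamy et al. [17] gave consistent surrogates for tree distances, with dimension depending on the tree. Weaker forms of consistency were studied by Struminsky et al. [20], by Nueve et al. [15] for the mode, and by Zhang [21] for the Jaccard loss. Closest to our work are the quantile methods for the 0-1 loss in [1, 19].

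Our geometric tools also have a history. Lemma 3 is a finite version of a construction of Lang and Schlichenmaier [9], and related orderings appear in [3, 6]. Chornomaz et al. [5] bounded the dimension of convex reductions using the Borsuk–Ulam theorem, and Lemma 4 is in the same spirit. The local-to-global argument for Theorem 2 is related to the work of Le Donne and Rajala [10] on tangents of doubling spaces.

## 3 Quantile Surrogates for Metric Losses

### 3.1 Ordering Systems

In general, no single order keeps every small ball together. We use several.

**Definition 4** (Ordering System). A list of linear orders has *stretch $\kappa$* if every ball $B(a,r)$ is contained in an interval, in one of the orders, of diameter at most $\kappa r$.

**Lemma 3.** A finite $(N,c)$-colorable space has $N+1$ orders of stretch $16(c+1)^2$.

*Proof.* Let $s_k=(4(c+1))^k$ for $k\in\mathbb Z$, and fix an $(s_k,cs_k)$-bounded coloring for each $k$. Group the points of color $i$ into classes connected by $s_k$-chains of that color. Call the closed $s_k/4$-neighborhood of such a class an *$(i,k)$-block*. Blocks have diameter at most $(c+\frac12)s_k$, and distinct $(i,k)$-blocks are more than $s_k/2$ apart.

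For each $i$ we build nested partitions $P_{i,k}$. We start with singletons, at a level where $s_k$ is below the minimum distance. To obtain $P_{i,k}$, we merge, for each $(i,k)$-block, all cells of $P_{i,k-1}$ that meet it.

By induction, cells of $P_{i,k}$ have diameter at most $(c+1)s_k$. Indeed, the old cells have diameter at most $(c+1)s_{k-1}=s_k/4$, so none meets two blocks. A merged cell thus has diameter at most $(c+\frac12)s_k+s_k/2$.

Since the partitions are nested, there is an order in which every cell of every $P_{i,k}$ is an interval. This is order $i$.

If $r$ is below the minimum distance, then $B(a,r)$ is a singleton. Otherwise take the least $k$ with $s_k\ge4r$. The ball lies in an $(i,k)$-block, where $i$ is the color of $a$. It therefore lies in a cell of diameter at most $(c+1)s_k\le16(c+1)^2r$. □

**Remark.** Eliciting $s-1$ quantiles in each order gives, by Lemma 1, estimates $\widehat g$ with
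$$\mathbf p(B(a,r))-\tfrac1s\le\widehat g(a,r)\le\mathbf p(B(a,\kappa r))+\tfrac1s$$
for all balls at once. With $N=0$ and $r=0$, maximizing $\widehat g$ recovers the bound $2/s$ of [19].

The median of a suitable order is a good prediction, but we do not know which order is suitable. The next result settles this with only $N$ further numbers.

**Proposition 1.** Suppose $\mathcal Y$ has $N+1$ orders of stretch $\kappa$. Put $\kappa'=3\kappa+2$ and $\ell_r(y,a)=\mathbf 1(\rho(y,a)>r)$. There is a quantile surrogate of dimension $2N+1$ such that, for all $\mathcal D$, $f$ and $r\ge0$,
$$\mathrm{er}^{\ell_{\kappa'r}}_{\mathcal D}[\mathrm{pred}\circ f]\le4\,\mathrm{er}^{\ell_r,*}_{\mathcal D}+48\,\mathcal E(f),\tag{1}$$
$$\mathrm{er}^{\rho}_{\mathcal D}[\mathrm{pred}\circ f]\le4\kappa'\,\mathrm{er}^{\rho,*}_{\mathcal D}+48\operatorname{diam}(\mathcal Y)\,\mathcal E(f).\tag{2}$$

*Proof.* Elicit the median $\mu$ of order $0$. For $i=1,\dots,N$, elicit the $\frac13$- and $\frac23$-quantiles of order $i$, and let $I_i$ be the closed interval between them. Let $I$ be an $I_i$ of smallest diameter $\delta$, and let $b\in I$. We predict
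$$\widehat a=\begin{cases}\mu&\rho(\mu,b)\le2\delta,\\ b&\text{otherwise.}\end{cases}$$
If $N=0$, we predict $\mu$.

Suppose $\mathrm{reg}_{\mathbf p}(u)\le1/48$, so that all quantiles have accuracy $\eta=1/24$. We claim that
$$\mathbf p(B(a,r))>\tfrac34\quad\Longrightarrow\quad\rho(\widehat a,a)\le(3\kappa+1)r.\tag{3}$$

Let $J\supseteq B(a,r)$ be an interval of some order $i$, with diameter at most $\kappa r$. Each elicited quantile of order $i$ has mass at least $\frac13-\eta>\frac14$ weakly on each side of it, so it lies in $J$. This proves (3) when $N=0$.

When $N\ge1$, we have $\mathbf p(I)\ge\frac13-2\eta=\frac14$, so there is a point $z\in I\cap B(a,r)$.

Case 1: $\delta\le\kappa r$.

> The prediction is always within $2\delta$ of $b$. Hence $\rho(\widehat a,a)\le2\delta+\rho(b,z)+r\le(3\kappa+1)r$.

Case 2: $\delta>\kappa r$.

> We must have $i=0$, since otherwise $I_i\subseteq J$ would have diameter below $\delta$. Thus $\mu\in J$, and $\rho(\mu,b)\le\rho(\mu,z)+\rho(z,b)\le2\delta$. So $\widehat a=\mu$, which is within $\kappa r$ of $a$.

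This proves (3). It follows that, for all $a$ and $r$,
$$\mathbf P(\rho(Y,\widehat a)>\kappa'r)\le4\,\mathbf P(\rho(Y,a)>r).$$
Indeed, either the right side is at least $1$, or (3) applies and the event on the left is contained in the event on the right. Integrating over $r$ gives $R_{\mathbf p}(\widehat a)\le4\kappa'R^*_{\mathbf p}$.

By Markov's inequality, the conditional regret exceeds $1/48$ with probability at most $48\,\mathcal E(f)$. Averaging over $X$ gives (1) and (2). □

Note that one predictor satisfies (1) at every tolerance $r$ simultaneously.

### 3.2 The Dimension of Approximately Consistent Surrogates

Lemma 3 and Proposition 1 give our upper bound.

**Theorem 1** (Sufficiency). Every finite $(N,c)$-colorable space has a $200(c+1)^2$-consistent quantile surrogate of dimension $2N+1$.

The next two theorems apply to all convex surrogates and all maps pred.

**Theorem 2** (Necessity). For all $\lambda,K,d$ there is a constant $c$ with the following property. Every finite $\lambda$-doubling space with a $K$-consistent convex surrogate of dimension $d$ is $(d,c)$-colorable.

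**Theorem 3** (Sharpness). For every $N$ there is a doubling class $\{\mathcal Y_m\}_{m\ge1}$ of Nagata dimension $N$ such that every $K$-consistent convex surrogate of dimension at most $2N$ on $\mathcal Y_m$ has
$$K\ge\frac{m}{14(N+1)}.$$

For a class of finite spaces, let $d^*$ be the least dimension in which all members have $K$-consistent convex surrogates with a common $K$.

**Corollary 1.** Every doubling class of Nagata dimension $N$ satisfies
$$N\le d^*\le2N+1,$$
and both bounds are attained for every $N$. Moreover, on a $\lambda$-doubling space, any $K$-consistent convex surrogate of dimension $d$ can be replaced by a $K'$-consistent quantile surrogate of dimension $2d+1$, where $K'$ depends only on $\lambda,K,d$.

*Proof.* Theorems 1 and 2 give the inequalities and the last statement. Theorem 3 shows that the upper bound is attained. The lower bound is attained by the grids $\{1,\dots,m\}^N$ with the $\ell_1$ distance, where the loss is itself a consistent convex surrogate of dimension $N$. □

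Both lower bounds rest on the following lemma, which does not assume that minimizers exist.

**Lemma 4** (Continuous Selection). Let $(\psi,\mathrm{pred})$ be $K$-consistent and let $\xi>0$. There is a continuous map $F$ from the distributions on $\mathcal Y$ to $\mathcal C$ such that, for all $\mathbf p$,
$$R_{\mathbf p}(\mathrm{pred}(F(\mathbf p)))\le KR^*_{\mathbf p}+\xi.$$

*Proof.* If $\mathbf p_m\to\mathbf p$, then $\mathbf p\le(1+o(1))\mathbf p_m$ coordinatewise. Since $\psi\ge0$,
$$L_{\mathbf p}\le(1+o(1))L_{\mathbf p_m}\quad\text{on all of }\mathcal C.\tag{4}$$
Thus $L^*_{\mathbf p}$ is lower semicontinuous in $\mathbf p$. As an infimum of linear functions it is also upper semicontinuous, so it is continuous.

We claim there is $e>0$ such that $\mathrm{reg}_{\mathbf p}(u)<e$ implies $R_{\mathbf p}(\mathrm{pred}(u))\le KR^*_{\mathbf p}+\xi$. If not, take violating pairs $(\mathbf p_m,u_m)$ with regret tending to $0$. Along a subsequence, $\mathbf p_m\to\mathbf p$ and $\mathrm{pred}(u_m)=a$ is constant, so $R_{\mathbf p}(a)\ge KR^*_{\mathbf p}+\xi$. By (4), $\mathrm{reg}_{\mathbf p}(u_m)\to0$. This contradicts $K$-consistency for a distribution with a single instance.

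The sets $\{\mathbf p:\mathrm{reg}_{\mathbf p}(u)<e\}$, for $u\in\mathcal C$, form an open cover of the simplex. Take a finite subcover indexed by points $u_j$, and a subordinate partition of unity $\varphi_j$. Put $F=\sum_j\varphi_ju_j$. By convexity, $\mathrm{reg}_{\mathbf p}(F(\mathbf p))<e$ for all $\mathbf p$. □

We use the lemma as follows. Take $\xi=\sigma$. If the support of $\mathbf p$ has diameter at most $4\sigma$, then $R^*_{\mathbf p}\le4\sigma$, so $\mathrm{pred}(F(\mathbf p))$ is within $5K\sigma$ of that support. For two such distributions,
$$F(\mathbf p)=F(\mathbf q)\quad\Longrightarrow\quad\operatorname{dist}(\operatorname{supp}\mathbf p,\operatorname{supp}\mathbf q)\le10K\sigma.\tag{5}$$

#### 3.2.1 Proof of Theorem 2: Necessity

Lemma 4 gives no control on the modulus of continuity of $F$. We first obtain uniform control on bounded pieces of $\mathcal Y$, and then glue the pieces. Throughout, constants may depend on $\lambda,K,d$.

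**Step 1: bounded sets.** We show that for each $\epsilon\in(0,1]$ there is $\delta(\epsilon)\in(0,1]$ such that every $S\subseteq\mathcal Y$ of diameter at most $D$ has a $(\delta(\epsilon)D,\epsilon D)$-bounded coloring with $d+1$ colors.

Rescale so that $D=1$, and put $\sigma=\epsilon/(14K)$. Let $Z$ be a maximal subset of $S$ with pairwise distances above $\sigma$. Its size is bounded in terms of $\lambda$ and $\sigma$. Let $\mathcal K$ be the compact set of distributions on $Z$ whose supports have diameter at most $4\sigma$. Define $\pi:S\to\mathcal K$ by
$$\pi(y)_z\propto(2\sigma-\rho(y,z))_+.$$
The normalizing sum is at least $\sigma$. Hence the Lipschitz constant of $\pi$ is bounded in terms of $|Z|$ and $\sigma$.

Enumerate $Z$. Its *type* consists of its size, the list of pairs at distance at most $4\sigma$, and the list of pairs at distance at most $10K\sigma$. There are finitely many types. The type determines both $\mathcal K$ and the meaning of condition (5) on $\mathcal K$.

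For each type that admits a continuous map $\mathcal K\to\mathbb R^d$ satisfying (5), fix one such map $F_0$ in advance. By Lemma 4, the type of our $Z$ admits one.

The pairs in $\mathcal K^2$ whose supports are more than $10K\sigma$ apart form a finite union of products of closed faces, which is compact. So there is $\eta>0$ such that $\|F_0(\mathbf p)-F_0(\mathbf q)\|>\eta$ on all these pairs. By Example 2, $\mathbb R^d$ has an $(\eta',\eta)$-bounded coloring with $d+1$ colors, for some $\eta'>0$. Give $y\in S$ the color of $F_0(\pi(y))$.

By uniform continuity, there is $\delta\in(0,1]$ such that $F_0\circ\pi$ sends $\delta$-chains to $\eta'$-chains. Since there are finitely many types, one $\delta$ serves all of them. The endpoints $y,y'$ of a monochromatic $\delta$-chain have images within $\eta$. The supports of $\pi(y)$ and $\pi(y')$ are therefore within $10K\sigma$, and
$$\rho(y,y')\le10K\sigma+4\sigma\le\epsilon.$$

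**Step 2: gluing.** Fix $D>0$. Call a set *good*, with modulus $\delta(\cdot)$, if it has a $(\delta(\epsilon)D,\epsilon D)$-bounded coloring with $d+1$ colors for every $\epsilon\in(0,1]$.

The union of disjoint good sets $A$ and $B$ is good, with a modulus depending only on theirs. To see this, given $\epsilon$, put
$$\epsilon'=\min\{\delta_B(\epsilon/2)/3,\ \epsilon/8\},\qquad\delta'=\min\{\delta_A(\epsilon'),\ \epsilon'\}.$$
Choose a $(\delta'D,\epsilon'D)$-bounded coloring of $A$ and a $(3\epsilon'D,\epsilon D/2)$-bounded coloring of $B$. By Lemma 2, the combined coloring is $(\delta'D,\epsilon D)$-bounded.

Now partition $\mathcal Y$ into the Voronoi cells of a maximal $D/2$-separated set. The cells have diameter at most $D$. By doubling, each is within distance $D$ of boundedly many others. We can thus sort them greedily into $M=M(\lambda)$ groups, with distinct cells in a group more than $D$ apart.

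A $\delta D$-chain in one group stays in one cell, so each group is good by Step 1. After $M-1$ unions, $\mathcal Y$ is good, with a modulus $\delta^*$ depending only on $\lambda,K,d$. Since $D$ was arbitrary, $\mathcal Y$ is $(d,1/\delta^*(1))$-colorable. □

#### 3.2.2 Proof of Theorem 3: Sharpness

Let $\Sigma$ be the set of probability vectors in $\mathbb R^{2N+3}$ with at most $N+1$ nonzero coordinates, under the $\ell_\infty$ distance. The van Kampen–Flores theorem [13, Theorem 5.1.1] states that every continuous map $\Sigma\to\mathbb R^{2N}$ takes the same value at two vectors with disjoint supports.

Let $\mathcal Y_m=\Sigma\cap\frac1m\mathbb Z^{2N+3}$. This class is doubling. It has Nagata dimension at most $N$ by Lemma 2, since $\Sigma$ is a finite union of $N$-dimensional simplices.

Put $\sigma=1/m$. Every $x\in\Sigma$ is within $\sigma$ of $\mathcal Y_m$. Hence
$$\pi(x)_y\propto(2\sigma-\|x-y\|_\infty)_+$$
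defines a continuous map from $\Sigma$ to distributions on $\mathcal Y_m$, with supports of diameter at most $4\sigma$.

Given a $K$-consistent surrogate of dimension at most $2N$, apply the van Kampen–Flores theorem to $F\circ\pi$. We obtain $x,x'$ with disjoint supports and $F(\pi(x))=F(\pi(x'))$. By (5),
$$\frac1{N+1}\le\|x-x'\|_\infty\le10K\sigma+4\sigma\le\frac{14K}m.$$
Finally, the Nagata dimension of the class is exactly $N$. Otherwise Theorem 1 would contradict this bound for large $m$. □

## 4 Application to Labels on a Graph

### 4.1 Setting

The labels are now the vertices of a finite connected graph with positive edge lengths, and $\rho$ is the shortest-path distance. For a class $\mathcal G$ of such graphs, let $\mathcal M(\mathcal G)$ be the metrics obtained from all choices of lengths. We say that $\mathcal G$ *excludes a minor* if some graph $H$ is not a minor of any member.

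### 4.2 Review of Literature

**Definition 5** (Tree Cover). A $(1+\epsilon)$-tree cover of size $t$ consists of $t$ trees with edge lengths, each containing $\mathcal Y$, whose metrics $\rho_1,\dots,\rho_t$ satisfy
$$\rho\le\min_j\rho_j\le(1+\epsilon)\rho\quad\text{on }\mathcal Y\times\mathcal Y.$$

We use two structural results.

**Theorem 4** (Liu [11]). For every graph $H$, the shortest-path metrics of weighted $H$-minor-free graphs have Nagata dimension at most $2$.

**Theorem 5** (Chang et al. [4]). For every graph $H$ and $\epsilon\in(0,1)$, these metrics have $(1+\epsilon)$-tree covers whose size depends only on $H$ and $\epsilon$.

Doubling spaces also have tree covers of size depending only on $\lambda$ and $\epsilon$ [2], so Theorem 6 below applies to them as well.

### 4.3 Theoretical Results

With more quantiles, the constant factor can be brought arbitrarily close to $1$.

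**Theorem 6.** Let $0<\epsilon\le1/10$, and suppose $\mathcal Y$ has a $(1+\epsilon)$-tree cover of size $t$. There is a quantile surrogate of dimension $2^{O(t/\epsilon)}$ such that, for all $\mathcal D$ and $f$,
$$\mathrm{er}^\rho_{\mathcal D}[\mathrm{pred}\circ f]\le(1+16\epsilon)\,\mathrm{er}^{\rho,*}_{\mathcal D}+2^{O(t/\epsilon)}\operatorname{diam}(\mathcal Y)\,\mathcal E(f).$$

**Theorem 7** (Classification of Graph Classes). The following are equivalent.

1. $\mathcal G$ excludes a minor.
2. For some $K$, every metric in $\mathcal M(\mathcal G)$ has a $K$-consistent quantile surrogate of dimension $5$.
3. For every $\epsilon>0$ there is $d$ such that every metric in $\mathcal M(\mathcal G)$ has a $(1+\epsilon)$-consistent quantile surrogate of dimension at most $d$.
4. For some $d$ and $K$, every metric in $\mathcal M(\mathcal G)$ has a $K$-consistent convex surrogate of dimension at most $d$.

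#### 4.3.1 Proof of Theorem 6: Factors Close to One

By a *hierarchy* we mean partitions $(P_k)_{k\in\mathbb Z}$ of $\mathcal Y$ in which $P_k$ refines $P_{k+1}$. All cells of a hierarchy are intervals of one suitable order.

**Step 1: balls in one tree.** Regard the edges as line segments. Root the tree, let $h$ denote depth, and attach an infinite ray above the root. Each point then has a unique ancestor at every smaller depth.

For integers $j\ge0$ and $k$, put $w=2^k$. Let $P^j_k$ group the labels $y$ according to two pieces of data: the band $i=\lfloor h(y)/w\rfloor$, and the ancestor of $y$ at depth $(i-j)w$. For fixed $j$ this is a hierarchy, because the next band is $\lfloor i/2\rfloor$ and $2(\lfloor i/2\rfloor-j)w\le(i-j)w$. We keep the hierarchies with $j\le7/\epsilon$, of which there are at most $8/\epsilon$.

Consider the labels in the tree ball of radius $r>0$ about $a$. Choose $w=2^k$ with $\epsilon r/6<w\le\epsilon r/3$. These labels meet at most $2r/w+2\le14/\epsilon$ bands. For such a band $i$, put
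$$l=\left\lfloor\frac{h(a)+iw-r}{2w}\right\rfloor.$$

The tree distance from $a$ to $y$ is $h(a)+h(y)-2z$, where $z$ is the depth of their lowest common ancestor. If $y$ lies in the ball and in band $i$, then $z\ge lw$. So $l\le i$, and $y$ shares with $a$ its ancestor at depth $lw$. Conversely, any label in band $i$ with this ancestor is within
$$h(a)+(i+1)w-2lw\le r+3w\le(1+\epsilon)r$$
of $a$. These labels form one cell of $P^{i-l}_k$. Since $iw\le h(a)+r$, we have $i-l\le r/w+1\le7/\epsilon$.

Thus a union of at most $14/\epsilon$ cells lies between the tree balls of radii $r$ and $(1+\epsilon)r$. Their common level $k$ depends only on $r$ and $\epsilon$.

**Step 2: balls in $\mathcal Y$.** Put $\kappa=(1+\epsilon)^2$, and apply Step 1 in every tree with radius $(1+\epsilon)r$. We obtain a set $E$ with
$$B(a,r)\subseteq E\subseteq B(a,\kappa r),$$
which is a union of at most $T=14t/\epsilon$ cells, all of the same level.

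For each nonempty subfamily of our at most $8t/\epsilon$ hierarchies, the levelwise common refinement is again a hierarchy. Choose an order for each. Every nonempty intersection of cells of the same level is an interval in one of these orders. By inclusion–exclusion, $\mathbf p(E)$ is a signed sum of at most $2^T$ interval probabilities.

Put $\delta=\epsilon^2$ and $s=\lceil2^{T+1}/\delta\rceil$. Elicit the quantiles of levels $1/s,\dots,(s-1)/s$ in every order. The dimension is $2^{O(t/\epsilon)}$.

Suppose $\mathrm{reg}_{\mathbf p}(u)\le1/(4s)$. Lemma 1 estimates each interval probability within $2/s$. We thus obtain from $u$ estimates satisfying
$$\mathbf p(B(a,r))-\delta\le\widehat g(a,r)\le\mathbf p(B(a,\kappa r))+\delta.\tag{6}$$
For $r=0$ we use the interval $\{a\}$.

**Step 3: the prediction.** The estimates (6) cannot detect a very small mass at a very large distance, so we minimize a trimmed risk.

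Let $Q_a(\beta)$ be the least $r$ with $\mathbf p(B(a,r))\ge\beta$, so that $R_{\mathbf p}(a)=\int_0^1Q_a$. Let $\widehat Q_a(\beta)$ be the least $r\in\{\rho(a,y):y\in\mathcal Y\}$ with $\widehat g(a,r)\ge\beta$, or the diameter if there is none. For $\delta<\beta\le1-\delta$, (6) gives
$$Q_a(\beta-\delta)\le\kappa\widehat Q_a(\beta),\qquad\widehat Q_a(\beta)\le Q_a(\beta+\delta).$$

We predict a label $\widehat a$ minimizing $\int_\delta^{1-\epsilon-\delta}\widehat Q_{a}$ over $a$. For every $a$, it follows that
$$\int_0^{1-\epsilon-2\delta}Q_{\widehat a}\le\kappa\int_0^{1-\epsilon}Q_a.$$
The triangle inequality gives $Q_{\widehat a}\le Q_a+\rho(a,\widehat a)$, and so
$$\int_{1-\epsilon-2\delta}^1Q_{\widehat a}\le\int_{1-\epsilon}^1Q_a+2\delta\,Q_a(1-\epsilon)+3\epsilon\,\rho(a,\widehat a).$$

We have $\epsilon Q_a(1-\epsilon)\le R_{\mathbf p}(a)$ and $\rho(a,\widehat a)\le R_{\mathbf p}(a)+R_{\mathbf p}(\widehat a)$. Adding the two bounds and using $\kappa\le1+3\epsilon$ gives
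$$(1-3\epsilon)R_{\mathbf p}(\widehat a)\le(1+8\epsilon)R_{\mathbf p}(a).$$
For $\epsilon\le1/10$ this implies $R_{\mathbf p}(\widehat a)\le(1+16\epsilon)R^*_{\mathbf p}$. The conditional regret exceeds $1/(4s)$ with probability at most $4s\,\mathcal E(f)$, and averaging over $X$ proves the theorem. □

#### 4.3.2 Proof of Theorem 7: Excluded Minors

Statement 1 implies 2 by Theorems 1 and 4, and implies 3 by Theorems 5 and 6. Each of 2 and 3 implies 4.

Suppose towards contradiction that 4 holds and 1 fails. Take the space $(\mathcal Y_m,\rho)$ of Theorem 3 with $N=d$. Some $G\in\mathcal G$ has a complete minor with one connected branch set for each $y\in\mathcal Y_m$. Identify $y$ with a vertex of its branch set.

Give edges inside branch sets a very small length. Give one edge between the branch sets of $y$ and $y'$ the length $\rho(y,y')$. Give all remaining edges a length above $\operatorname{diam}(\mathcal Y_m)$. The resulting metric $\rho_G$ satisfies $\rho\le\rho_G\le2\rho$ on $\mathcal Y_m$.

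Restrict the surrogate for $G$ to the labels in $\mathcal Y_m$, and move each prediction to a nearest point of $\mathcal Y_m$. This at most doubles its distance to any point of $\mathcal Y_m$. We obtain a $4K$-consistent surrogate of dimension at most $d$ for $(\mathcal Y_m,\rho)$. For large $m$, this contradicts Theorem 3. □

## 5 Application to Arbitrary Metric Losses

### 5.1 Setting

Let $d(n,K)$ be the least dimension in which every metric on $n$ labels has a $K$-consistent convex surrogate.

### 5.2 Review of Literature

**Theorem 8** (Mendel and Naor [14]). There is a constant $C\ge1$ such that the following holds for all $k\ge1$. For every nonempty $Z\subseteq\mathcal Y$, there are a subset $Z'\subseteq Z$ with $|Z'|\ge|Z|^{1-1/k}$ and an ultrametric $\rho'\ge\rho$ on $\mathcal Y$ with $\rho'\le Ck\rho$ on $Z'\times\mathcal Y$.

We also use Ramanujan graphs [12]. For infinitely many $n$, there is an $18$-regular graph on $n$ vertices whose random walk operator has norm at most $1/2$ on functions of mean zero.

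Finally, we need the linear structure behind the lower bounds of [16, 8]. We include a proof for $K$-consistency.

**Lemma 5.** Let $\mathbf p$ be uniform. Given a $K$-consistent convex surrogate of dimension $d$, there are a label $a$ and vectors $g_y\in\mathbb R^d$ such that the set of distributions
$$\mathcal A=\Big\{\mathbf q:\sum_yq_yg_y=0\Big\}$$
contains $\mathbf p$, and $R_{\mathbf q}(a)\le KR^*_{\mathbf q}$ for all $\mathbf q\in\mathcal A$.

*Proof.* The functions $\psi_y=\psi(y,\cdot)$ share their domain. By the formula for the conjugate of a sum [18, Theorem 16.4], there are $g_y$ with
$$\sum_yp_yg_y=0\quad\text{and}\quad L^*_{\mathbf p}=-\sum_yp_y\psi_y^*(g_y).$$
The functions $e_y(u)=\psi_y(u)+\psi_y^*(g_y)-\langle g_y,u\rangle$ are nonnegative. For $\mathbf q\in\mathcal A$, the sum $\sum_yq_ye_y$ differs from $L_{\mathbf q}$ by a constant. Therefore
$$\mathrm{reg}_{\mathbf q}\le\sum_yq_ye_y\le n\sum_yp_ye_y=n\,\mathrm{reg}_{\mathbf p}.$$
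A minimizing sequence for $\mathbf p$ is thus minimizing for every $\mathbf q\in\mathcal A$. Pass to a subsequence on which pred has a constant value $a$. □

**Example 3** (Exact Consistency on a Cycle). Take $K=1$ on the cycle of length $n=2k+1$. All labels tie at $\mathbf p$, which lies in the relative interior of $\mathcal A$. Since $a$ is optimal throughout $\mathcal A$, all labels tie at every $\mathbf q\in\mathcal A$. Second differences of $R_{\mathbf q}$ along the cycle then give $2q_y=q_{y+k}+q_{y-k}$. As $k$ and $n$ are coprime, the maximum principle forces $\mathbf q=\mathbf p$. Hence $d\ge n-1$.

### 5.3 Theoretical Results

**Theorem 9.** There are absolute constants $C_0,c_0>0$ such that:

(a) For $K\ge C_0$, we have $d(n,K)\le Kn^{C_0/K}$, using quantile surrogates.

(b) For infinitely many $n$ and all $K\ge1$, we have $d(n,K)+1\ge c_0K^{-3/2}n^{c_0/K}$.

*Proof.* (a) Start with $Z=\mathcal Y$ and repeatedly remove the set $Z'$ given by Theorem 8. By concavity, each step reduces $|Z|^{1/k}$ by at least $1/k$. There are thus at most $kn^{1/k}$ steps.

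For each ultrametric, choose an order in which its balls are intervals. If $a\in Z'$, then $B(a,r)$ lies in a $\rho'$-ball of diameter at most $Ckr$. The orders therefore have stretch $Ck$. Proposition 1 gives a $20Ck$-consistent surrogate of dimension at most $2kn^{1/k}$. Take $k=K/(20C)$ and $C_0=20C$.

(b) We use a second moment argument modeled on statistical query lower bounds; see [7]. Take one of the graphs above with $n\ge16$, unit edge lengths, and walk operator $P$. Its diameter is at most $2\log_2n$, because $|P^j(x,y)-1/n|\le2^{-j}$. Expectations and norms below refer to the uniform distribution.

Take $a$ and $\mathcal A$ from Lemma 5, and put
$$b=\tfrac12\log_{18}n,\qquad r=\Big\lfloor\frac b{4K}\Big\rfloor,\qquad\eta=\frac1{70K}.$$
Call a vertex $x$ *far* if $\rho(a,x)\ge b$. At most $2\sqrt n\le n/2$ vertices are not far.

If $x$ is far, no $\mathbf q\in\mathcal A$ has $\mathbf q(B(x,r))\ge1-\eta$. Otherwise we would have
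$$b\le R_{\mathbf q}(a)+R_{\mathbf q}(x)\le2KR_{\mathbf q}(x)\le2K(r+2\eta\log_2n)<b.$$

Let $W$ be the span of the constant function and the coordinates of $y\mapsto g_y$. It has dimension at most $m=d+1$. By linear programming duality, each far $x$ has a function $w_x\in W$ with
$$w_x\ge\mathbf 1_{B(x,r)}\quad\text{and}\quad\mathbf Ew_x\le1-\eta.$$
For the other vertices put $w_x=1$. Then $\|w_x\|_1\le1$ for all $x$, and $\mathbf Ew_x$ averages at most $1-\eta/2$ over $x$.

We next truncate these functions. Let $G$ be the sum of the absolute values of an Auerbach basis of $(W,\|\cdot\|_1)$. Then $\mathbf EG\le m$, and $|w|\le G\|w\|_1$ pointwise for all $w\in W$. The set $S=\{G\le4m/\eta\}$ has mass at least $1-\eta/4$. The functions $v_x=w_x\mathbf 1_S$ satisfy $\|v_x\|_2^2\le4m/\eta$.

An $r$-step walk from $x$ ends in $B(x,r)$, so $(P^rv_x)(x)\ge(P^r\mathbf 1_S)(x)$. Hence
$$\mathbf E_x\big[(P^rv_x)(x)-\mathbf Ev_x\big]\ge(1-\eta/4)-(1-\eta/2)=\eta/4.$$
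Expand $v_x$ in an orthonormal basis $(\phi_i)$ of $\{w\mathbf 1_S:w\in W\}$. By Cauchy–Schwarz, the left side is at most
$$\sqrt{4m/\eta}\,\Big(\sum_i\|P^r\phi_i-\mathbf E\phi_i\|_2^2\Big)^{1/2}\le2m\,\eta^{-1/2}\,2^{-r}.$$
Thus $d+1\ge\eta^{3/2}2^r/8$, which is the stated bound. □

## 6 Conclusions

We have shown that the small dimension of quantile methods for the 0-1 loss is the zero-dimensional case of a geometric principle. In Nagata dimension $N$, a constant factor approximation takes $2N+1$ quantiles, and no convex surrogate improves this number in general. Quantiles are also near-optimal in dimension on every doubling class. They succeed in bounded dimension on exactly those graph classes where some convex surrogate does, and they attain the worst-case tradeoff up to the constant in the exponent.

These results have limits. The lower bound $d^*\ge N$ is proved only for doubling classes, and the constant in Theorem 2 is not explicit. We have not optimized the dependence on $\epsilon$ in Theorem 6. Finally, our bounds are stated in terms of surrogate regret, so they do not address how hard the conditional quantile functions are to learn.
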